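# A Sharp Osgood Condition for the Relationship Between Dynamic Programming and the Maximum Principle under a Regular First-Order State Constraint

Claude

*Autonomous unpublished manuscript*

We consider Mayer problems with one state constraint that is regular of first order along an optimal trajectory. We prescribe moduli of continuity, along this trajectory, for the gradient of the constraint and for a transversal control direction. The adjoint function is unique, and gives a supergradient of the value function away from contact times, for all such problems if and only if the two moduli satisfy an explicit Osgood condition. For Hölder exponents $\alpha,\beta$ the condition is $\alpha+\beta\ge1$. Whenever it fails, we construct a problem in which no adjoint function gives a generalized supergradient on any cone with interior points, at any time before the final one.

## 1. Introduction

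Let $t_0<T$ and $x_0\in\mathbf R^n$. Suppose given a set-valued map $U:[t_0,T]\rightsquigarrow\mathbf R^l$ and functions
$$\psi:\mathbf R^n\to\mathbf R,\qquad f:[t_0,T]\times\mathbf R^n\times\mathbf R^l\to\mathbf R^n,\qquad g:[t_0,T]\times\mathbf R^n\to\mathbf R .$$
We study the system
$$x'=f(t,x,u(t)),\quad u(t)\in U(t)\ \text{ a.e.},\qquad g(t,x(t))\le0\ \text{ for all }t,\tag{1.1}$$
and the Mayer problem
$$\min\{\psi(x(T))\mid x\text{ solves (1.1)},\ x(t_0)=x_0\}.\tag{1.2}$$
Its value function and Hamiltonian are
$$V(s,y)=\inf\{\psi(x(T))\mid x\text{ solves (1.1) on }[s,T],\ x(s)=y\},\qquad H(t,x,q)=\sup_{u\in U(t)}\langle q,f(t,x,u)\rangle,$$
with $\inf\emptyset=+\infty$. Fix an optimal pair $(\bar x,\bar u)$ and put
$$A(t)=f_x(t,\bar x(t),\bar u(t)),\qquad \varphi(t)=\nabla_xg(t,\bar x(t)),\qquad S=\{t\mid g(t,\bar x(t))=0\}.$$
Let $X$ solve $X'=AX$, $X(t_0)=\mathrm{Id}$. Under hypothesis (H1) of Section 2, the maximum principle ([7], see also [14, Theorem 1.1]) takes the following integrated form.

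**Theorem 1.1.** *There are $\lambda_0\in\{0,1\}$ and a finite nonnegative measure $\mu$ supported in $S$, not both zero, such that the function $q$ defined by*
$$-X(t)^*q(t)=\lambda_0X(T)^*\nabla\psi(\bar x(T))+\int_{(t,T]}X(s)^*\varphi(s)\,d\mu(s)\tag{1.3}$$
*satisfies*
$$\langle q(t),\bar x'(t)\rangle=H(t,\bar x(t),q(t))\quad\text{a.e.}\tag{1.4}$$

When $\lambda_0=1$ we call $\mu$ a *multiplier* and $q$ an *adjoint function*. In the notation of [14], $q(t)=p(t)+\int_{[t_0,t]}\varphi\,d\mu$.

Without state constraints one has the superdifferential relations (see [5], [18])
$$-q(t)\in\partial_+V_x(t,\bar x(t)),\tag{1.5}$$
$$\big(H(t,\bar x(t),q(t)),-q(t)\big)\in\partial_+V(t,\bar x(t))\quad\text{a.e.}\tag{1.6}$$
K.-E. Kim [14] obtained constrained versions, using superdifferentials $\partial^E_+$ that test only the directions in a set $E$. The hypotheses there include differentiability of $\varphi$ and invariance of the half-spaces $\{\langle\varphi(t),\cdot\rangle\le0\}$ under the linearized flow. The set $E$ is built from these half-spaces, and $q$ is corrected by terms that amount to deleting the integral in (1.3).

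Further relations were proved in [6], [2], [9], [1] and [3]. In particular, [2] and [1] give (1.5) and (1.6) with Clarke's generalized gradient in place of $\partial_+$. Cannarsa, Capuani and Cardaliaguet [4] proved the superdifferential relation itself for uniformly convex problems of the calculus of variations in $C^2$ domains.

We ask how far Kim's relations can be improved, that is, when they hold for the uncorrected adjoint function and in all feasible directions. Some controllability is needed (Remark 2.3), so we assume a first-order regularity condition of the type used in [11], [8] and [16]. It provides a two-sided control direction $b(t)$ transversal to the constraint. For smooth data such conditions give uniqueness of the multiplier [16]. The passage from multipliers to upper estimates of the value is also classical [15].

Within this class we find the exact threshold. If $\varphi$ has modulus of continuity $\omega$ and $b$ has modulus $\sigma$, it is
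$$\int_0^1\frac{d\varepsilon}{\Omega(\varepsilon)}=\infty,\qquad\text{where}\quad\Omega(\varepsilon)=\int_0^1\omega'(r)\,d\min\{r,\varepsilon\sigma(r)\}.\tag{1.7}$$
Under (1.7), relations (1.5) and (1.6) hold outside $S$, and on $S$ they hold on the open half-space of inward directions (Theorem 3.3). For every pair of moduli violating (1.7) there is a problem in which even the relation restricted to a cone fails, however thin the cone, as long as it has interior points (Theorem 4.3). That problem has one scalar control, a unique optimal trajectory, and a fixed constraint set of class $C^{1,\omega}$ satisfying the inward pointing condition. Its dynamics depend on time.

Both results rest on a Volterra equation of the first kind for measures. Uniqueness for it holds even on the critical line $\alpha+\beta=1$, where Young's integral [17] is unavailable. The closest result we know is Gassiat's Osgood criterion [10] for a particular reflected equation driven by one rough path. His examples, like ours, use infinitely many expanding steps accumulating at one instant. We also use lacunary series, as in [17], and the discretization of concave functions familiar from interpolation theory [13].

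## 2. Hypotheses and Definitions

**Definition 2.1** ([14]). Let $W$ be an extended real function on a Euclidean space, finite at $x$, and let $E$ be a set of directions. Put
$$D_\downarrow W(x)(\zeta)=\limsup_{h\to0^+,\ \zeta'\to\zeta}\frac{W(x+h\zeta')-W(x)}h,$$
$$\partial^E_+W(x)=\{p\mid D_\downarrow W(x)(\zeta)\le\langle p,\zeta\rangle\ \text{ for all }\zeta\in E\}.$$

When $E$ is the whole space, this is the Fréchet superdifferential $\partial_+W(x)$. The subscript in $V_x$ means that $t$ is held fixed.

A *modulus* is a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$. Throughout, $\omega\le1$ is a modulus, and $\sigma\le1$ is a modulus or the constant $1$. We write $F\in C^\sigma$ if $|F(t)-F(s)|\le C\sigma(|t-s|)$ for some $C$. For $\sigma\equiv1$ this only says that $F$ is bounded. The letter $C$ denotes constants that may change from line to line.

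Our hypotheses are the following.

**(H1)** The map $U$ is measurable, with nonempty closed values in a fixed bounded set. The functions $f$ and $f_x$ are measurable in $t$, continuous in $(x,u)$ and bounded on bounded sets. The functions $g$ and $\nabla_xg$ are continuous, $\psi$ is continuously differentiable, and $g(t_0,x_0)<0$.

**(H2)** There are a relatively open set $O\supset S$ in $[t_0,T]$ and a map $\hat u(t,\lambda)\in U(t)$ on $O\times[-1,1]$, measurable in $t$ and continuous in $\lambda$, with $\hat u(t,0)=\bar u(t)$ and
$$|f(t,\bar x(t),\hat u(t,\lambda))-f(t,\bar x(t),\bar u(t))|\le C|\lambda| .$$
On $O$ the derivative $b(t)=\frac{\partial}{\partial\lambda}f(t,\bar x(t),\hat u(t,\lambda))\big|_{\lambda=0}$ exists and satisfies $\langle\varphi(t),b(t)\rangle\ge c_0>0$.

**(H3)** $\varphi\in C^\omega$ on $[t_0,T]$ and $b\in C^\sigma$ on $O$.

**Remark 2.2.** Condition (1.7) is easy to evaluate.

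(a) If $\sigma\equiv1$, then $\Omega=\omega$ on $[0,1]$, and (1.7) is Osgood's condition for $\omega$.

(b) If $\sigma(r)=r$ on $[0,1]$, then $\Omega(\varepsilon)=\varepsilon\omega(1)$. So for Lipschitz $b$, continuity of $\varphi$ suffices.

(c) If $\sigma(r)=r^\beta$ on $[0,1]$ with $0<\beta<1$, then
$$\Omega(\varepsilon)=\omega(\delta)+\beta\varepsilon\int_\delta^1\omega'(r)r^{\beta-1}dr,\qquad\delta=\varepsilon^{1/(1-\beta)}.$$
For $\omega(r)=r^\alpha$ this is of order $\varepsilon$, $\varepsilon\log(1/\varepsilon)$ or $\varepsilon^{\alpha/(1-\beta)}$, according as $\alpha+\beta$ is greater than, equal to or less than $1$. Thus (1.7) means $\alpha+\beta\ge1$. It fails if $\omega(r)=r^{1-\beta}\log^\kappa(1/r)$ near $0$, for any $\kappa>0$.

**Remark 2.3.** Hypothesis (H2) cannot be dropped, even for analytic data. Take $x'=u\in[-1,1]$ on $[0,1]$, with $x_0=-1$, $g=e^tx$ and $\psi=-x$. Conditions (3.1) and (3.3) of [14] hold. But $V(t,x)=\max\{0,t-1-x\}$ for $x\le0$, and this has empty superdifferential along $\bar x(t)=t-1$.

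For two moduli and $\ell>0$ we set
$$[\omega,\rho]_\ell=\int_0^\ell\omega'(r)\rho'(r)\,dr .$$
Since $\omega'$ is nonincreasing, $[\omega,\rho]_\ell=\int_0^\infty\rho(r_\lambda)\,d\lambda$, where $r_\lambda$ is the length of $\{r\in(0,\ell)\mid\omega'(r)>\lambda\}$. Hence the bracket is monotone in $\rho$ for the pointwise order, and by symmetry also in $\omega$. (This is Hardy's lemma; see [12] for inequalities of this kind.) In particular $\Omega$ is nondecreasing, with $\Omega(0)=0$.

**Lemma 2.4.** *Let $\rho$ be a Lipschitz modulus and $\ell>0$. There is a finite sequence $\ell=r_0>\dots>r_K>0$ with $r_{k+1}\le r_k/4$ which has the following properties, where*
$$P_k=\frac{\omega(r_k)\rho(r_k)}{r_k},\qquad Q_k=\frac{\min\{\omega(r_k)\rho(r_{k+1}),\ \omega(r_{k+1})\rho(r_k)\}}{r_{k+1}} .$$

(i) *$Q_k\le2(P_k+P_{k+1})$ for $k<K$.*

(ii) *Either $\omega(r)/r\le2\omega(r_K)/r_K$ on $(0,r_K]$, or $\rho(r)/r\le2\rho(r_K)/r_K$ on $(0,r_K]$.*

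(iii) *$\sum_k\omega(r_k)\min\{1,r/r_k\}\le4\omega(r)$ for all $r$, and likewise for $\rho$.*

(iv) *$\frac14\sum_kP_k\le[\omega,\rho]_\ell\le4\sum_kP_k$.*

**Proof.** The four functions $\omega$, $\rho$, $r/\omega$, $r/\rho$ are continuous and nondecreasing on $(0,\infty)$. Let $r_{k+1}$ be the largest $r>0$ at which each is at most half of its value at $r_k$, and stop if there is no such $r$. The process stops because $r/\rho$ is bounded away from $0$. Since $\omega$ and $\rho$ tend to $0$, only $r/\omega$ or $r/\rho$ can cause it to stop, which gives (ii). From $r=\omega\cdot(r/\omega)$ we get $r_{k+1}\le r_k/4$.

At each step one of the four functions is exactly halved. If it is $\omega$ or $\rho$, then $Q_k\le2P_{k+1}$. Otherwise $Q_k\le2P_k$. This proves (i).

In (iii), the terms with $r_k\le r$ and the terms with $r_k>r$ are each dominated by a geometric series with sum $2\omega(r)$.

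The bracket of $\rho$ with the left side of (iii) equals $\sum P_k$, which gives the first inequality in (iv). For the second, use $\omega'(r)\le\omega(r)/r$ and $\rho'(r)\le\rho(r)/r$. The integral of $\omega'\rho'$ over $[r_{k+1},r_k]$ is then at most $Q_k$. By (ii), its integral over $(0,r_K]$ is at most $2P_K$. Now apply (i). $\square$

Let $\mathcal H_t$ be the set of functions $\phi:[0,\infty)\to\mathbf R$ that vanish on $[t,\infty)$ and satisfy $|\phi(s)-\phi(s')|\le\omega(|s-s'|)$.

**Lemma 2.5.** *Let $m$ be a finite signed measure on $[0,t]$. Put $M(s)=m([0,s])$, with $M(s)=0$ for $s<0$. Suppose that $\rho$ is a Lipschitz modulus and*
$$\int_0^t|M(s)-M(s-h)|\,ds\le\rho(h)\qquad\text{for all }h>0 .$$
*Then $|\int\phi\,dm|\le64\,[\omega,\rho]_t$ for all $\phi\in\mathcal H_t$.*

**Proof.** For continuous $F$ vanishing on $[t,\infty)$, write $F_h(s)=h^{-1}\int_s^{s+h}F$. By Fubini's theorem,
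$$\Big|\int F_h\,dm\Big|=\frac1h\Big|\int_0^tF(s)\big(M(s)-M(s-h)\big)ds\Big|\le\|F\|_\infty\frac{\rho(h)}h.\tag{2.1}$$
If $F$ is Lipschitz, then also
$$\int\big(F-F(\cdot+r)\big)dm=-\int_0^tF'(s)\big(M(s)-M(s-r)\big)ds .$$
Averaging over $r\in[0,h]$ and adding (2.1), we obtain
$$\Big|\int F\,dm\Big|\le\rho(h)\Big(\frac{\|F\|_\infty}h+\operatorname{Lip}F\Big).\tag{2.2}$$

Take the sequence of Lemma 2.4 with $\ell=t$ and write
$$\phi=\phi_{r_0}+\sum_{k<K}(\phi_{r_{k+1}}-\phi_{r_k})+(\phi-\phi_{r_K}).$$
We have $\|\phi\|_\infty\le\omega(r_0)$, $\|\phi-\phi_r\|_\infty\le\omega(r)$ and $\operatorname{Lip}\phi_r\le\omega(r)/r$. By (2.2) with $h=r_0$, the first term contributes at most $2P_0$.

The $k$-th term of the sum has supremum norm at most $2\omega(r_k)$ and Lipschitz constant at most $2\omega(r_{k+1})/r_{k+1}$. Use (2.2) with $h=r_{k+1}\omega(r_k)/\omega(r_{k+1})$, which lies in $[r_{k+1},r_k]$. The contribution is at most
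$$4\omega(r_k)\frac{\rho(h)}h=4\rho(h)\frac{\omega(r_{k+1})}{r_{k+1}}\le4Q_k .$$

Finally consider $F=\phi-\phi_{r_K}$. In the first case of Lemma 2.4(ii), $\operatorname{Lip}F\le3\omega(r_K)/r_K$, and (2.2) with $h=r_K$ gives the bound $4P_K$. In the second case, letting $h\to0$ in (2.1) gives $2P_K$.

The total is at most $16\sum P_k\le64[\omega,\rho]_t$. $\square$

## 3. The Relationship under the Osgood Condition

The main step is a uniqueness statement for a Volterra equation.

**Lemma 3.1.** *Assume (1.7). Let $\gamma,d:[0,\tau]\to\mathbf R^n$ be measurable, with $\gamma\in C^\omega$, $d\in C^\sigma$ and $\langle\gamma,d\rangle\ge c_0>0$. Let $m$ be a finite signed measure on $[0,\tau]$ such that*
$$\Big\langle d(s),\int_{[0,s]}\gamma\,dm\Big\rangle=0\quad\text{for a.e. }s.\tag{3.1}$$
*Then $m$ vanishes on $[0,\tau_1)$ for some $\tau_1>0$.*

**Proof.** We may suppose that $\tau\le1$ and that $m$ has total variation at most $1$. Extend $\gamma$ by a constant beyond $\tau$. Put $M(s)=m([0,s])$ and $Z(s)=\int_{[0,s]}\gamma\,dm$, both zero for $s<0$. Define
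$$Y(t)=\sup_{\phi\in\mathcal H_t}\Big|\int\phi\,dm\Big|,\qquad J(t)=\int_0^tY(s)\,ds .$$
The function $Y$ is nondecreasing and at most $1$. The constants below do not depend on $s$, $t$ or $h$.

*First step.* We have
$$Z(s)=\gamma(s)M(s)+\int_{[0,s]}(\gamma(r)-\gamma(s))\,dm(r).$$
Each component of the integrand, extended by zero for $r>s$, belongs to $C\mathcal H_s$. So the integral has norm at most $CY(s)$. Taking the scalar product with $d(s)$ and using (3.1), we find
$$|M(s)|+|Z(s)|\le CY(s)\quad\text{a.e.}\tag{3.2}$$

*Second step.* Fix $t\in(0,\tau]$ and $h>0$. We have
$$Z(s)-Z(s-h)=\gamma(s)\big(M(s)-M(s-h)\big)+R(s),\qquad R(s)=\int_{(s-h,s]}(\gamma(r)-\gamma(s))\,dm(r).$$
By (3.1), the scalar product of the left side with $d(s)$ is zero for a.e. $s<h$. For a.e. $s>h$ it equals $\langle d(s-h)-d(s),Z(s-h)\rangle$. Hence (3.2) gives
$$\int_0^t|M(s)-M(s-h)|\,ds\le C\sigma(h)J(t)+C\int_0^t|R(s)|\,ds.\tag{3.3}$$

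Let $e(s)=R(s)/|R(s)|$ where $s\le t$ and $R(s)\ne0$, and let $e(s)=0$ elsewhere. Then
$$\int_0^t|R(s)|\,ds=\int\phi\,dm,\qquad\phi(r)=\int_r^{r+h}\langle e(s),\gamma(r)-\gamma(s)\rangle\,ds .$$
The function $\phi$ vanishes on $[t,\infty)$. For $0<k\le h$, concavity of $\omega$ gives
$$|\phi(r+k)-\phi(r)|\le C\big(h\omega(k)+2k\omega(h)\big)\le3Ch\,\omega(k).$$
For $k>h$ the same bound follows from $|\phi|\le Ch\omega(h)$. Therefore $\int_0^t|R|\le ChY(t)$.

The left side of (3.3) is also at most $h$, because $m$ has total variation at most $1$. Consequently
$$\int_0^t|M(s)-M(s-h)|\,ds\le C\min\{h,J(t)\sigma(h)\}+ChY(t).\tag{3.4}$$

*Third step.* If $Y(t)>0$, the right side of (3.4) is a Lipschitz modulus in $h$, and Lemma 2.5 yields
$$Y(t)\le C\,\Omega(J(t))+C\omega(t)Y(t).$$
This is trivially true when $Y(t)=0$. Choose $\tau_1\in(0,\tau]$ with $C\omega(\tau_1)\le1/2$. Then
$$J'\le2C\,\Omega(J)\ \text{ a.e. on }[0,\tau_1],\qquad J(0)=0 .$$
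If $J(\tau_1)>0$, integration from the last zero of $J$ gives $\int_0^{J(\tau_1)}d\varepsilon/\Omega(\varepsilon)\le2C\tau_1$, contrary to (1.7). Thus $J(\tau_1)=0$. By (3.2) and right continuity, $M=0$ on $[0,\tau_1)$. $\square$

**Lemma 3.2.** *Assume (H1)–(H3) and (1.7), and let $t\in[t_0,T)$. Let $m$ be a finite signed measure on $S\cap(t,T]$ such that*
$$\Big\langle X(s)^{-1}b(s),\int_{(s,T]}X^*\varphi\,dm\Big\rangle=0\quad\text{for a.e. }s\in O\cap(t,T).$$
*Then $m=0$.*

**Proof.** Otherwise let $t^*$ be the largest point of the support of $m$. Then $t^*\in S$ and $t^*>t$, so $[t^*-\tau,t^*]\subset O\cap(t,T]$ for some $\tau>0$. Put
$$\gamma(s)=(X^*\varphi)(t^*-s),\qquad d(s)=(X^{-1}b)(t^*-s).$$
Since $X$ and $X^{-1}$ are Lipschitz, $\gamma\in C^\omega$ and $d\in C^\sigma$. Also $\langle\gamma,d\rangle\ge c_0$. Lemma 3.1, applied to the reflected measure, shows that $m$ vanishes near $t^*$. This is a contradiction. $\square$

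Set
$$E_*(t)=\begin{cases}\mathbf R^n,&t\notin S,\\ \{\zeta\mid\langle\varphi(t),\zeta\rangle<0\},&t\in S,\end{cases}\qquad \mathcal E_*(t)=\{(a,a\bar x'(t)+\zeta)\mid a\in\mathbf R,\ \zeta\in E_*(t)\}.$$
No set larger than $E_*(t)$ can be used. Indeed, a direction $\zeta\notin E_*(t)$ is a limit of directions that leave the constraint set, so $D_\downarrow V_x(t,\bar x(t))(\zeta)=+\infty$.

**Theorem 3.3.** *Assume (H1)–(H3) and (1.7). Then there is exactly one multiplier, and its adjoint function satisfies*
$$-q(t)\in\partial_+^{E_*(t)}V_x(t,\bar x(t))\quad\text{for all }t\in[t_0,T),\tag{3.5}$$
$$\big(H(t,\bar x(t),q(t)),-q(t)\big)\in\partial_+^{\mathcal E_*(t)}V(t,\bar x(t))\quad\text{for a.e. }t.\tag{3.6}$$

**Proof.** By (1.4) and (H2), any $q$ given by Theorem 1.1 satisfies
$$\langle q(s),b(s)\rangle=0\quad\text{a.e. on }O.\tag{3.7}$$
Recall that $t_0\notin S$. If $\lambda_0=0$, then (3.7) and Lemma 3.2 give $\mu=0$, which is excluded. So a multiplier $\mu$ exists. The same lemma, applied to the difference of two multipliers, gives uniqueness.

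Fix $t<T$ and put $S_t=S\cap[t,T]$. For bounded measurable $v$ vanishing outside $O\cap[t,T]$, let $w_v$ solve $w'=Aw+bv$, $w(t)=0$. For any finite signed measure $m$ on $S_t$, Fubini's theorem gives
$$\int\langle\varphi,w_v\rangle\,dm=\int_t^Tv(s)\Big\langle X(s)^{-1}b(s),\int_{(s,T]}X^*\varphi\,dm\Big\rangle ds.\tag{3.8}$$
By Lemma 3.2, a measure annihilating all the functions $\langle\varphi,w_v\rangle$ is concentrated at $t$. By the Hahn–Banach theorem, these functions are therefore dense in
$$\{\eta\in C(S_t)\mid\eta(t)=0\text{ if }t\in S\}.$$

Fix $\zeta\in E_*(t)$ and $\varepsilon>0$. Let $\eta(s)=\eta_0e^{-k(s-t)}$, where $\eta_0=\langle\varphi(t),\zeta\rangle$ if $t\in S$ and $\eta_0=-1$ otherwise. Then $\eta<0$, and $\int_{(t,T]}|\eta|\,d\mu<\varepsilon$ for large $k$. By density we can choose $v$ so that, for $w=X(\cdot)X(t)^{-1}\zeta+w_v$, the function $\langle\varphi,w\rangle$ is as close to $\eta$ on $S_t$ as we wish. We may thus assume
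$$\langle\varphi,w\rangle<0\ \text{ on }S_t,\qquad\int_{(t,T]}|\langle\varphi,w\rangle|\,d\mu<2\varepsilon.\tag{3.9}$$
If $S_t$ is empty we take $v=0$. From (1.3), (3.7) and (3.8),
$$\langle\nabla\psi(\bar x(T)),w(T)\rangle+\int_{(t,T]}\langle\varphi,w\rangle\,d\mu=\langle-q(t),\zeta\rangle.\tag{3.10}$$

Now let $h\to0^+$, and suppose that $t_h\to t$ in $[t_0,T]$ and $\zeta_h\to\zeta$. Put $u_h(s)=\hat u(s,hv(s))$ on $O$ and $u_h=\bar u$ elsewhere. Let $x_h$ be the trajectory of $u_h$ with $x_h(t_h)=\bar x(t_h)+h\zeta_h$. Then $z_h=(x_h-\bar x)/h$ solves $z_h'=A_hz_h+k_h$, where
$$A_h=\int_0^1f_x\big(s,\bar x+r(x_h-\bar x),u_h\big)\,dr,\qquad k_h=\frac{f(s,\bar x,u_h)-f(s,\bar x,\bar u)}h .$$
These coefficients are uniformly bounded as long as $|x_h-\bar x|\le1$. By Gronwall's inequality, for small $h$ the trajectory $x_h$ exists on $[t_0,T]$ and $z_h$ is uniformly bounded. Hence $A_h\to A$ and $k_h\to bv$ boundedly a.e., and $z_h\to w$ uniformly. It follows that
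$$g(s,x_h(s))=g(s,\bar x(s))+h\langle\varphi(s),w(s)\rangle+o(h)\quad\text{uniformly in }s .$$

By (3.9), $\langle\varphi,w\rangle$ has a negative upper bound on some relatively open neighborhood $W$ of $S_t$. For small $\delta>0$, the function $g(s,\bar x(s))$ has a negative upper bound on $\{s\in[t_0,T]\setminus W\mid s\ge t-\delta\}$. Therefore $x_h$ satisfies the constraint on $[t_h,T]$ for small $h$. Since $V(t,\bar x(t))=\psi(\bar x(T))$, (3.9) and (3.10) give
$$\limsup_{h\to0^+}\frac{V(t_h,\bar x(t_h)+h\zeta_h)-V(t,\bar x(t))}h\le\langle\nabla\psi(\bar x(T)),w(T)\rangle\le\langle-q(t),\zeta\rangle+2\varepsilon .$$
Letting $\varepsilon\to0$ with $t_h=t$ proves (3.5).

For (3.6), let $t\in(t_0,T)$ be a point where $\bar x$ is differentiable and (1.4) holds. Let $(a_h,y_h)\to(a,a\bar x'(t)+\zeta)$ and put $t_h=t+ha_h$. Then $\bar x(t)+hy_h=\bar x(t_h)+h\zeta_h$ with $\zeta_h\to\zeta$, so the preceding estimate applies. It remains to note that
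$$\langle-q(t),\zeta\rangle=aH(t,\bar x(t),q(t))+\langle-q(t),a\bar x'(t)+\zeta\rangle .\qquad\square$$

## 4. Failure of the Relationship without the Osgood Condition

Until the end of the proof of Theorem 4.3 we suppose that
$$\int_0^1\frac{d\varepsilon}{\Omega(\varepsilon)}<\infty,\tag{4.1}$$
and we put $\eta=1/100$. We first construct loops of unit area whose durations have a finite sum.

**Lemma 4.1.** *There are numbers $\ell_j>0$, $j\ge1$, with $\sum\ell_j<\infty$, and smooth functions $a_j,b_j$ on $[0,\ell_j]$, such that $a_j$, $b_j$ and $b_j'$ vanish at both endpoints and*
$$\int_0^{\ell_j}a_jb_j'\,dt=1,\qquad|b_j'|\le C(5/4)^j,$$
$$|a_j(t)-a_j(s)|\le\eta\,\omega(|t-s|),\qquad|b_j(t)-b_j(s)|\le\sigma(|t-s|).$$

**Proof.** Put $\rho_L(r)=\min\{Lr,\sigma(r)\}$ and $\Psi(L)=[\omega,\rho_L]_1=L\,\Omega(1/L)$. The function $\Psi$ is nondecreasing, and (4.1) says that
$$\int_1^\infty\frac{dL}{L\Psi(L)}<\infty .$$
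In particular $\Psi(L)\to\infty$. Let $\kappa=1+1024\pi/\eta$ and choose $L_0\ge1$ with $\Psi(L_0)\ge\kappa$. Set
$$L_j=L_0(5/4)^j,\qquad\ell_j=\kappa/\Psi(L_j)\le1 .$$
The integral test gives $\sum\ell_j<\infty$.

Fix $j$ and write $\ell=\ell_j$, $\rho=\rho_{L_j}$. On $[\ell,1]$ we have $\rho'\le\rho(\ell)/\ell\le1/\ell$. Since $\omega\le1$, it follows that $\ell[\omega,\rho]_\ell\ge\kappa-1$.

Take the sequence of Lemma 2.4. The integers $n_k=\lceil\ell/r_k\rceil$ are distinct, and $n_k\le2\ell/r_k$. Define
$$a(t)=\frac1{16\pi}\sum_k\omega(r_k)\sin\frac{2\pi n_kt}\ell,\qquad b_j(t)=\frac1{16\pi}\sum_k\rho(r_k)\Big(1-\cos\frac{2\pi n_kt}\ell\Big).$$
Over an interval of length $r$, the $k$-th trigonometric factor changes by at most $4\pi\min\{1,r/r_k\}$. By Lemma 2.4(iii), the increments of $a$ and $b_j$ are at most $\omega(r)$ and $\rho(r)$ respectively. In particular $|b_j'|\le L_j$. Orthogonality and Lemma 2.4(iv) give
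$$\int_0^\ell ab_j'\,dt=\frac1{256\pi}\sum_kn_k\omega(r_k)\rho(r_k)\ge\frac{\ell\sum_kP_k}{256\pi}\ge\frac{\kappa-1}{1024\pi}=\frac1\eta .$$
We obtain $a_j$ by dividing $a$ by this integral. $\square$

Let $t_0=0$ and $T=2+\sum\ell_j$. Divide $[2,T)$ into consecutive intervals $I_j$ of lengths $\ell_j$, and translate $a_j,b_j$ to $I_j$. Let $e_1,\dots,e_4$ be the standard basis of $\mathbf R^4$. Define $B,\Gamma:\mathbf R\to\mathbf R^4$ as follows.

- Outside $[1,T)$, both vanish.
- On $[1,2]$, $\Gamma=0$ and $B=(B_1,0,B_3,0)$ is smooth, with compact support in $(1,2)$ and $|B|\le1$. On some subinterval, $(B_1,B_3)$ runs once around a circle at constant speed.
- On $I_j$, $B=b_je_i$ and $\Gamma=a_je_k$. As $j=1,2,\dots$, the pair $(i,k)$ runs periodically through $(1,2),(2,1),(3,4),(4,3)$.

The pieces vanish at the junctions. Hence $B\in C^\sigma$, $B$ is continuously differentiable on $[0,T)$, and
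$$|B|\le1,\qquad|\Gamma|\le\eta,\qquad|\Gamma(t)-\Gamma(s)|\le2\eta\,\omega(|t-s|),\qquad\langle B(t),\Gamma(t)\rangle=0.\tag{4.2}$$
For a finite signed measure $m$ on $(0,T]$ we now write
$$M(t)=m((t,T]),\qquad N(t)=\int_{(t,T]}\Gamma\,dm .$$

**Lemma 4.2.** *There is a continuous function $\nu:[0,T]\to\mathbf R^2$, vanishing on $[0,1]$ and taking nonzero values in every direction, such that the solutions $m$ of*
$$M(t)+\langle B(t),N(t)\rangle=0\quad\text{a.e. on }[0,T]\tag{4.3}$$
*are exactly the measures $m_c=\langle c,\nu(t)\rangle\,dt$, $c\in\mathbf R^2$. If $M_c,N_c$ correspond to $m_c$, then $c\mapsto N_c(t)$ is injective for every $t<T$.*

**Proof.** Let $m$ solve (4.3). By right continuity, (4.3) holds everywhere on $[0,T)$. Differentiating it in the sense of measures and using $\langle B,\Gamma\rangle=0$, we get
$$m=\langle B',N\rangle\,dt,\qquad N'=-\Gamma\langle B',N\rangle\qquad\text{on }(0,T).\tag{4.4}$$
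As $t\to T$ we have $N(t)\to\Gamma(T)m(\{T\})=0$. By (4.3) also $M(t)\to0$, so $m(\{T\})=0$.

Consider any solution $N$ of the differential equation in (4.4). It is constant on $[0,2]$. On $I_j$ only $N_k$ changes, and its total change is $-N_i\int a_jb_j'=-N_i$. So over one period of four intervals, each of the pairs $(N_1,N_2)$ and $(N_3,N_4)$ is multiplied by
$$\begin{pmatrix}2&-1\\-1&1\end{pmatrix}.$$
With $\theta=(1+\sqrt5)/2$, this matrix has eigenvalues $\theta^2$ and $\theta^{-2}$, and $(1,\theta)$ is an eigenvector for the latter. Thus $N(t)\to0$ forces
$$N(0)=(c_1,\theta c_1,c_2,\theta c_2)\quad\text{for some }c\in\mathbf R^2.\tag{4.5}$$

Conversely, let $N$ be the solution with initial value (4.5). At the left endpoint of $I_j$ we have $|N|\le C|c|\theta^{-j/2}$. Therefore, on $I_j$,
$$|\langle B',N\rangle|=|b_j'N_i|\le C|c|(5/4)^j\theta^{-j/2}.$$
This tends to $0$, since $25/16<\theta$. So $\langle B',N\rangle=\langle c,\nu\rangle$ for a function $\nu$ that is continuous on $[0,T]$. On $[0,2]$ we have $\nu=(B_1',B_3')$, which gives the stated properties of $\nu$.

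Since $N'$ is bounded, $N(t)\to0$ as $t\to T$. Hence $N(t)=\int_t^T\Gamma\,dm_c$. The function $-\langle B,N\rangle$ tends to $0$ at $T$ and has derivative $-\langle c,\nu\rangle$, so it equals $M_c$. Thus $m_c$ solves (4.3). Injectivity follows from uniqueness for the linear equation in (4.4) on $[0,T)$. $\square$

We can now define the problem. The state is $x=(s,\xi,y,z)\in\mathbf R\times\mathbf R\times\mathbf R^4\times\mathbf R$. We minimize $z(T)$ subject to $x(0)=0$ and
$$s'=1,\quad\xi'=u,\quad y'=B(t)u,\quad z'=u^2-|\nu(t)|\big(\xi+\langle\Gamma(t),y\rangle\big),\qquad u\in[-1,1].\tag{4.6}$$
The constraint is $g(x)=\xi+G(s,y)-\chi(s)\le0$, where
$$G(s,y)=\sum_{i=1}^4\int_0^{y_i}\big(\Gamma_i(s+r)+4\eta\operatorname{sgn}(r)\,\omega(|r|)\big)\,dr.\tag{4.7}$$
Here $\chi$ is smooth, positive on $(-\infty,1)$ and zero on $[1,\infty)$, with $|\chi'|\le1/4$ and $\chi''$ bounded.

**Theorem 4.3.** *Assume (4.1). The problem (4.6)–(4.7) has the following properties.*

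(i) *$\nabla g\in C^\omega$ on $\mathbf R^7$, and $\langle\nabla g(x),f(t,x,-1)\rangle\le-1/2$ for all $(t,x)$.*

(ii) *The only optimal pair is $\bar u=0$, $\bar x(t)=(t,0,0,0)$. It satisfies (H1)–(H3), with $S=[1,T]$ and $\langle\varphi,b\rangle\equiv1$.*

(iii) *The multipliers are exactly the measures $(|\nu|+\langle c,\nu\rangle)\,dt$ with $c\in\mathbf R^2$, $|c|\le1$.*

(iv) *If $t\in[0,T)$, $q$ is an adjoint function and $-q(t)\in\partial^E_+V_x(t,\bar x(t))$, then $E$ is contained in a hyperplane.*

(v) *If $t\in[0,T)$ and $E$ contains an open half-space with $0$ on its boundary, then $\partial^E_+V_x(t,\bar x(t))=\emptyset$.*

**Proof.** (i) We have
$$\partial_{y_i}G=\Gamma_i(s+y_i)+4\eta\operatorname{sgn}(y_i)\,\omega(|y_i|),\qquad\partial_sG=\sum_i\big(\Gamma_i(s+y_i)-\Gamma_i(s)\big).$$
These functions belong to $C^\omega$, and so does $\chi'$. Moreover $|\nabla_yG|\le10\eta$ and $|\partial_sG|\le8\eta$. Therefore
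$$\langle\nabla g(x),f(t,x,-1)\rangle\le-1+\tfrac14+18\eta\le-\tfrac12 .$$

(ii) We first compare $g$ with its linearization. Put $\delta=|s-t|$. By (4.2),
$$|\Gamma_i(s+r)-\Gamma_i(t)|\le2\eta\big(\omega(|r|)+\omega(\delta)\big),$$
and hence
$$G(s,y)-\langle\Gamma(t),y\rangle\ge2\eta\sum_i\int_0^{|y_i|}\big(\omega(r)-\omega(\delta)\big)dr\ge-8\eta\,\delta\,\omega(\delta).$$
If $t\ge1$, then also $\chi(s)\le C\min\{\delta,\delta^2\}\le C\delta\,\omega(\delta)$. Consequently
$$g(x)\le0,\ t\ge1\quad\Longrightarrow\quad\xi+\langle\Gamma(t),y\rangle\le C|s-t|\,\omega(|s-t|).\tag{4.8}$$

Fix $t<T$. For $\zeta=(\zeta_s,\zeta_\xi,\zeta_y,\zeta_z)$, define $\Pi\zeta\in\mathbf R^2$ by
$$\langle c,\Pi\zeta\rangle=M_c(t)\zeta_\xi+\langle N_c(t),\zeta_y\rangle\qquad(c\in\mathbf R^2).$$
By Lemma 4.2, the linear map $\Pi$ has rank two.

Consider any feasible trajectory on $[t,T]$ starting from $\bar x(t)+\zeta$, and put $\Xi(r)=\xi(r)+\langle\Gamma(r),y(r)\rangle$. By (4.3),
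$$\frac d{dr}\big(M_c\xi+\langle N_c,y\rangle\big)=-\langle c,\nu\rangle\,\Xi,\qquad\text{so}\qquad\int_t^T\langle c,\nu\rangle\,\Xi\,dr=\langle c,\Pi\zeta\rangle .$$
Therefore
$$z(T)=\zeta_z+\langle c,\Pi\zeta\rangle+\int_t^Tu^2\,dr-\int_t^T\big(|\nu|+\langle c,\nu\rangle\big)\,\Xi\,dr .$$
For $|c|\le1$, the weight in the last integral is nonnegative and bounded, and it vanishes on $[0,1]$. Also $s(r)-r=\zeta_s$. Applying (4.8) and maximizing over $c$, we obtain
$$z(T)\ge\zeta_z+|\Pi\zeta|+\int_t^Tu^2\,dr-C|\zeta_s|\,\omega(|\zeta_s|).\tag{4.9}$$

The pair $(\bar x,0)$ is feasible and has cost $0$. By (4.9) with $\zeta=0$, it is the only optimal pair, and $V(t,\bar x(t))=0$. For general $\zeta$, (4.9) gives
$$D_\downarrow V_x(t,\bar x(t))(\zeta)\ge\zeta_z+|\Pi\zeta|.\tag{4.10}$$

Since $g(\bar x(t))=-\chi(t)$, we have $S=[1,T]$. Hypotheses (H1)–(H3) hold with $O=[0,T]$, $\hat u(t,\lambda)=\lambda$ and
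$$\varphi(t)=(-\chi'(t),1,\Gamma(t),0),\qquad b(t)=(0,1,B(t),0).$$
By (4.2), $\langle\varphi,b\rangle\equiv1$.

(iii) Let $\mu$ be a finite nonnegative measure on $S$ and put $m=\mu-|\nu|\,dt$. The only nonzero row of $A(t)$ is the last, which is $-|\nu(t)|(0,1,\Gamma(t),0)$. So (1.3) with $\lambda_0=1$ reads
$$-q(t)=(0,M(t),N(t),1).$$
Condition (1.4) says that $u=0$ minimizes $u^2+u(M+\langle B,N\rangle)$ on $[-1,1]$ for a.e. $t$, which is (4.3). By Lemma 4.2 it holds exactly when $\mu=(|\nu|+\langle c,\nu\rangle)\,dt$ for some $c$. Since $\nu$ takes every direction, this measure is nonnegative exactly when $|c|\le1$.

(iv) For the adjoint function with parameter $c$ we have $\langle-q(t),\zeta\rangle=\zeta_z+\langle c,\Pi\zeta\rangle$. By (4.10), the inclusion implies $|\Pi\zeta|\le\langle c,\Pi\zeta\rangle$ on $E$. Since $|c|\le1$, this gives $E\subset\Pi^{-1}(\mathbf Rc)$. This is a proper subspace, because $\Pi$ has rank two.

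(v) Suppose that $p\in\partial_+^EV_x(t,\bar x(t))$. By (4.10) and continuity, $\zeta_z+|\Pi\zeta|\le\langle p,\zeta\rangle$ on the hyperplane bounding the half-space. Adding the inequalities for $\zeta$ and $-\zeta$ shows that $\Pi$ vanishes on this hyperplane. This is impossible for a map of rank two. $\square$

Conclusions (iv) and (v) apply in particular for $0\le t<1$, when $\bar x(t)$ lies in the interior of the constraint set. Theorems 3.3 and 4.3 together give the following equivalence.

**Corollary 4.4.** *For any $\omega$ and $\sigma$ as in Section 2, the following are equivalent.*

(a) *Condition (1.7) holds.*

(b) *Every optimal pair of a problem (1.2) satisfying (H1)–(H3) has a unique multiplier.*

(c) *Every such pair has an adjoint function satisfying (3.5) and (3.6).*

(d) *For every such pair there are an adjoint function $q$, a time $t<T$ and a cone $E$ with nonempty interior such that $-q(t)\in\partial^E_+V_x(t,\bar x(t))$.*

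**Proof.** By Theorem 3.3, (a) implies (b), (c) and (d). If (a) fails, the problem of Theorem 4.3 violates all three. $\square$
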